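# Quasi-Newton Methods with Sparsified Error Feedback: Constant-Stepsize EF21+L-BFGS Is Safe Only with Memory One

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the memory sizes for which the EF21+L-BFGS method of Wu, Kamzolov and Takáč has a convergence guarantee, when it is run with a constant stepsize, Top-K compression and a cautious threshold in $(0,1]$.

We construct a single problem, made of five convex quadratic clients with a strongly convex average, and two starting points. For every memory $m\ge2$ and every stepsize $\alpha>0$, the method with Top-1 diverges exponentially from one of these points. For small $\alpha$, the gradient norm after $t$ rounds is at least $\alpha^{-(t-4)/5}$.

In contrast, for $m=1$ and a small enough stepsize, we prove an $\mathcal O(1/T)$ rate on smooth, lower-bounded nonconvex problems and a linear rate under the Polyak–Łojasiewicz (PL) condition. The same threshold on the memory holds, in expectation, for Permutation & Partition compression.

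## 1. INTRODUCTION

Federated learning relies on compression to keep communication affordable. Greedy compressors such as Top-K are biased, and they can make distributed gradient descent diverge on quadratics [5]. The error feedback method **EF21** [11] removes this failure.

Wu, Kamzolov and Takáč [13] proposed to feed the EF21 gradient estimates into L-BFGS [10]. They state that the resulting method keeps the $\mathcal O(1/T)$ and linear rates of EF21, with no restriction on the memory. In this work, we ask how much of that guarantee is attainable.

### 1.1. Background

We consider $n$ clients and the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\tfrac1n\textstyle\sum_{i=1}^n f_i(x).$$

L-BFGS builds an inverse Hessian approximation $H^t$ from the last $m$ pairs $(s,y)$ of steps and gradient changes. The *cautious* rule [9] uses only pairs with $\langle s,y\rangle\ge\epsilon\|s\|^2$.

With exact $L$-Lipschitz gradients, one also has $\|y\|\le L\|s\|$. The two inequalities together bound the eigenvalues of $H^t$ independently of the stepsize [2]. The analysis in [13, Lemma 3] imports these bounds, and the stepsizes in [13, Theorems 4 and 6] are chosen from them.

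### 1.2. Motivation

Under error feedback, the inequality $\|y\|\le L\|s\|$ is lost. The gradient change caused by a long step reaches the server over several rounds, so part of it is paired with later and much shorter steps. One might hope that a small stepsize makes this harmless. We show that the answer depends on the memory.

For constant stepsizes and thresholds $\epsilon\in(0,1]$, we prove the following.

- **Every memory $m\ge2$ fails.** On one fixed problem with convex quadratic clients and Top-1, no stepsize makes the method globally convergent (Theorem 3). The guarantees stated in [13] are therefore unavailable for $m\ge2$, whatever stepsize condition is imposed.
- **The failure persists in two further settings.** If the clients may be nonconvex, it occurs from an open set of starting points for all small stepsizes. With Permutation & Partition compression, it occurs in expectation (Theorem 4).
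- **Memory one converges.** For Top-K, with or without Permutation & Partition, small stepsizes give an $\mathcal O(1/T)$ rate on smooth lower-bounded problems and a linear rate under the PL condition (Theorem 5). No uniform rate extends to all biased compressors (Proposition 6).

Appendix A discusses related work. Appendix B states the results, and Appendix C proves them.

## 2. An example separating EF21 and EF21+L-BFGS

### 2.1. Compressors

A compressor $\mathcal C$ is *biased* (or contractive) with parameter $\delta\in(0,1]$ if $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\delta)\|z\|^2$ for all $z$.

*Top-K* keeps $K$ entries of largest magnitude and sets the others to zero.

*Permutation & Partition (P&P) Top-K* [13] requires $n\mid d$ and $K\le d/n$. In every round, a fresh uniform permutation splits the coordinates into $n$ equal blocks. Client $i$ then applies Top-K within block $i$.

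### 2.2. Review of EF21+L-BFGS

The method starts from $g_i^0=\mathcal C(\nabla f_i(x^0))$ and iterates

$$g^t=\tfrac1n\textstyle\sum_i g_i^t,\qquad x^{t+1}=x^t-\alpha H^tg^t,\qquad g_i^{t+1}=g_i^t+\mathcal C\big(\nabla f_i(x^{t+1})-g_i^t\big).$$

We call the argument of $\mathcal C$ the *residual*. Pair $k$ consists of $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$. It is *accepted* if $s^k\ne0$ and $\langle s^k,y^k\rangle\ge\epsilon\|s^k\|^2$. Throughout, $0<\epsilon\le1$.

At time $t$ the memory holds the pairs with $\max\{0,t-m\}\le k<t$. If none of them is accepted, then $H^t=I$. Otherwise, let $\gamma=\langle s,y\rangle/\|y\|^2$ for the newest accepted pair. Then $H^t$ is obtained from $\gamma I$ by applying, for each accepted pair from oldest to newest,

$$H\mapsto V^\top HV+\frac{ss^\top}{b},\qquad b=\langle s,y\rangle,\quad V=I-\frac{ys^\top}{b}.\tag{1}$$

This is the two-loop recursion with the cautious rule, as analyzed in [13].

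### 2.3. Specification of the example

In $\mathbb R^8$, let

$$u=\tfrac12(e_1+e_2+e_3+e_4),\qquad c=(-26,\,9,\,9,\,9,\,-13,\,12,\,-11,\,10),$$

$$Sx=(x_4,\,x_1,\,x_2,\,x_3,\,x_5,\,-x_6,\,x_7,\,-x_8).$$

The five clients are

$$f_i(x)=2500\Big(\langle S^{i-1}c,x\rangle^2+\|x-\langle u,x\rangle u\|^2\Big)\quad(i\le4),\qquad f_5(x)=25x_5^2.\tag{2}$$

Since $\langle c,u\rangle=\frac12$, we have $\nabla f_1(u)=2500c$. After a long step along $u$, client 1 therefore sends the coordinates $1,5,6,7,8$, in this order. Client 5 has a single nonzero partial derivative, so Top-1 transmits its gradient exactly.

## 3. Behavior on the example

For $m\ge2$ and small $\alpha$, the run started at $u$ consists of cycles of $m+3$ rounds. The table describes a cycle that begins at time $\tau$.

| Time $t$ | Order of $\Vert s^t\Vert/\Vert x^t\Vert$ | Message of clients 1–4 | Pair $t$ |
|---|---|---|---|
| $\tau$ | $\alpha$ | coordinate 5 | rejected |
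| $\tau+1$ | $\alpha$ | coordinate 6 (cancels) | accepted |
| $\tau+2$ | $\alpha$ | coordinate 7 | accepted, with $\Vert V\Vert$ of order $1/\alpha$ |
| $\tau+3$ | $\alpha$ | coordinate 8 (cancels) | accepted, sets $\gamma=1/10$ |
| $\tau+4,\dots,\tau+m+2$ | $1/\alpha$ | coordinates 1–4 | rejected |

Coordinate 7 arrives late and is almost orthogonal to the current step, so the cautious test does not detect it. This does no harm while $\gamma$ and $V$ come from the same pair, because then $\gamma\|V\|^2\le1/\epsilon$. With memory one they always do.

With memory at least two, the next pair resets $\gamma$ while the large $V$ is still stored. The matrix $H^t$ acquires an eigenvalue of order $\alpha^{-2}$, and the resulting long steps prepare the next cycle.

## 4. CONCLUSIONS

With a constant stepsize and the sparsifiers of Section 2.1, EF21+L-BFGS has a worst-case convergence guarantee exactly when $m=1$. Larger memories need a further safeguard, such as an upper bound on $\|y\|^2/\langle s,y\rangle$ for accepted pairs [8].

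Our results do not cover the Armijo line search used in the experiments of [13]. Our bound for $m=1$ grows like $(d/K)^2$ up to logarithms, whereas that of EF21 grows like $d/K$. We leave open whether this loss is necessary.

## References

[1] A. Asl and M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292, 2018.

[2] A. S. Berahas, M. Jahani, P. Richtárik, and M. Takáč. Quasi-Newton methods for machine learning: forget the past, just sample. *Optimization Methods and Software*, 37(5):1668–1704, 2022.

[3] A. S. Berahas, J. Nocedal, and M. Takáč. A multi-batch L-BFGS method for machine learning. *NeurIPS*, 2016.

[4] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[5] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.

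[6] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26(3):727–739, 1989.

[7] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, 13(3):693–701, 2002.

[8] D. Li. On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism. arXiv:2607.05836, 2026.

[9] D.-H. Li and M. Fukushima. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 11(4):1054–1064, 2001.

[10] D. C. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. *Mathematical Programming*, 45:503–528, 1989.

[11] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

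[12] M. Smirnova and A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.

[13] Y. Wu, D. Kamzolov, and M. Takáč. Quasi-Newton methods for federated learning with error feedback. *OPT2025: 17th Annual Workshop on Optimization for Machine Learning*, 2025.

[14] Y. Xie, R. H. Byrd, and J. Nocedal. Analysis of the BFGS method with errors. arXiv:1901.09063, 2019.

## Appendix A. Related Work

### A.1. Error Feedback in Federated Learning

Beznosikov et al. [5] showed that Top-1 without error feedback can diverge on three quadratics. We borrow their device of cyclically shifting a vector whose largest entry has the wrong sign. EF21 [11] converges on such problems for all small stepsizes, and tight first-order analyses are given in [4]. Our Lemma 10 adapts the Lyapunov argument of [11].

The closest negative result that we know of is [12, Theorem 4]. There, error feedback is applied to the orthogonalized Muon direction, and a nonconvex objective causing divergence is built for each stepsize. In our example, error feedback is applied to Lipschitz gradients. The objective is a strongly convex quadratic that is fixed before the stepsize and the memory are chosen.

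### A.2. Quasi-Newton/L-BFGS Method

Known failures of BFGS-type methods with exact gradients include nonconvex [7] and nonsmooth [1] examples. On a smooth strongly convex problem, the eigenvalue bounds of [2, 10] give convergence for all small stepsizes. The divergence proved here thus needs both compression and curvature pairs.

It is well known that inconsistent gradient differences can damage quasi-Newton updates. The remedies in [3, 14] change how the pairs are collected, whereas Theorem 5 leaves the pairs unchanged. Its proof shows that poor steps cannot persist, in the spirit of the self-correction analysis of [6], but it has no bound on $\|y\|^2/\langle s,y\rangle$ available.

## Appendix B. Theory

**Assumption 1** *Each $\nabla f_i$ is $L_i$-Lipschitz, and $f^{\inf}:=\inf f>-\infty$.*

We write $\Lambda=\max\{1,(\frac1n\sum_iL_i^2)^{1/2}\}$.

**Assumption 2 (PL)** *For some $0<\mu\le\Lambda$ and all $x$, we have $f(x)-f^{\inf}\le\frac1{2\mu}\|\nabla f(x)\|^2$.*

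All our examples satisfy both assumptions.

**Theorem 3** *The functions (2) are convex, and their average satisfies $\nabla^2f\succeq2I$. There is an absolute constant $\alpha_0\in(0,1)$ such that the following holds for EF21+L-BFGS with Top-1, every $m\ge2$ and every $\epsilon\in(0,1]$.*

*(a) If $x^0=u$ and $0<\alpha\le\alpha_0$, then $\|H^4\|\ge\alpha^{-2}/2500$ and*

$$\|\nabla f(x^t)\|\ge\alpha^{-(t-4)/5}\qquad\text{for all }t\ge0.$$

*(b) Consider the clients $F_i(x,x')=f_i(x)+\alpha_0^{-1}f_i(x')$ on $\mathbb R^{16}$. For every $\alpha>0$, the gradient norm grows exponentially from one of the starting points $(u,0)$ and $(0,u)$.*

Part (a) shows that the eigenvalue bounds of [13, Lemma 3] cannot hold with constants independent of the stepsize.

The example extends to Top-K in dimension $16K$. Take the sum of $K$ copies of each client on disjoint variables, all started at the same point. Top-K then selects the $K$ copies of the Top-1 coordinate, and the ratios of inner products that determine the run are unchanged.

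**Theorem 4** *The problems below have strongly convex averages and do not depend on $m\ge2$, $\epsilon\in(0,1]$ or $\alpha$.*

*(a) There are seven quadratic clients on $\mathbb R^{12}$, not all convex, a nonempty open set of starting points and an absolute constant $\alpha_1>0$ with the following property. For all $0<\alpha\le\alpha_1$, the method with Top-1 diverges exponentially from every point of that set.*

*(b) There are five convex quadratic clients on $\mathbb R^{30}$ and two starting points with the following property. For every $\alpha>0$ and $1\le K\le6$, the method with P&P Top-K has $\mathbb E\|\nabla f(x^t)\|^2\to\infty$ from one of the two points.*

For the positive result, define

$$G^t=\tfrac1n\textstyle\sum_i\|g_i^t-\nabla f_i(x^t)\|^2,\qquad\Psi^t=f(x^t)-f^{\inf}+G^t/\Lambda,$$

$$\delta=K/d,\qquad N=\lceil\delta^{-1}\ln(2nd)\rceil,\qquad W=\big\lceil4(N+2)+4\ln(2d\Lambda^2/\epsilon)\big\rceil.$$

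**Theorem 5** *Let Assumption 1 hold, let $m=1$, and let $\mathcal C$ be Top-K or P&P Top-K. If*

$$0<\alpha\le\min\Big\{\frac{\epsilon\delta}{24\Lambda},\ \frac1W\Big\},$$

*then for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{5000\,\Lambda\,\mathbb E[\Psi^0]}{\alpha^2T}.$$

*If Assumption 2 also holds, then*

$$\mathbb E[\Psi^T]\le2\exp\Big(-\frac{\mu\alpha^2T}{2500\Lambda}\Big)\mathbb E[\Psi^0].$$

The proof uses the fact that these compressors transmit the selected entries exactly. Contractivity alone gives no uniform rate.

**Proposition 6** *There is a deterministic biased compressor on $\mathbb R$, with $\delta=7/16$, for which the following holds. For all $m\ge1$, $\alpha>0$, $\epsilon\in(0,1]$ and $T$, there is $\vartheta\in(0,1)$ such that the method, started at $x^0=0$ on*

$$f_1(x)=\tfrac12x^2+4x,\qquad f_2(x)=\tfrac12x^2-(2+\vartheta)x,$$

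*has $|f'(x^t)|\ge\frac12$ for all $t\le T$.*

## Appendix C. Notations, Lemmas and Proofs

**Lemma 7** *The matrix built from a single accepted pair is*

$$H=\gamma I-\frac\gamma b\,(sy^\top+ys^\top)+\frac2b\,ss^\top.\tag{3}$$

*It satisfies $Hy=s$, $H\succeq ss^\top/b$ and $\frac{b}{2\|y\|^2}I\preceq H\preceq\frac{2\|s\|^2}{b}I$.*

**Proof** Formula (3) and the first two properties follow from (1). The inverse is

$$H^{-1}=\gamma^{-1}\big(I-ss^\top/\|s\|^2\big)+yy^\top/b\preceq2\gamma^{-1}I,$$

which gives the lower bound. On $\operatorname{span}\{s,y\}$, the trace of (3) is at most $2\|s\|^2/b$. On the orthogonal complement, $H=\gamma I$, and $\gamma\le\|s\|^2/b$ by Cauchy–Schwarz. ■

### C.1. A scripted run

We first analyze a three-dimensional run in which the transmission times are prescribed. We then show that the compressors produce these times.

Let $E$ have an orthonormal basis $u,v,w$, and write $x=(x_u,x_v,x_w)$. Put $\eta=26000$, and fix linear forms on $E$ with

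$$\ell_u(u)=\ell_v(u)=-\eta,\qquad\ell_w(u)=-\tfrac{11}{13}\eta.\tag{4}$$

The *phase* of time $t$ is $t\bmod(m+3)$. We call $t$ a *peak* if its phase is not 1, 2, 3 or 4.

In the *scripted run*, the server acts as in Section 2.2, but $g^t$ is the sum of four registers. Each register is initially zero and keeps its value until it is refreshed.

| Register | Value when refreshed at time $t$ | Refresh times |
|---|---|---|
| $u$ | $\ell_u(x^t)\,u$ | peaks |
| $v$ | $\ell_v(x^t)\,v$ | phase 1 |
| $w$ | $\ell_w(x^t)\,w$ | phase 3 |
| fast | $10x_v^t\,v$ | all times (variant I), or all except phase 1 (variant II) |

Write $\xi_t=x_u^t$. Constants in $O(\cdot)$ depend only on the linear forms, and later on the fixed clients. They never depend on $\rho,\alpha,m,\epsilon$ or $t$.

**Lemma 8** *Let $\rho>0$ be sufficiently small, depending only on the linear forms. Let $0<\alpha\le\rho^2$ and $m\ge2$. Suppose that $\xi_0>0$, $\|x^0-\xi_0u\|\le\rho\xi_0$ and $x_v^0\le0$. In both variants:*

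*(a) At every peak $t$, we have $\|x^t-\xi_tu\|\le\rho\xi_t$, and $\|x^k\|\le\rho\xi_t$ for all $k<t$. If $t>0$, then also $\xi_t\ge10\xi_{t-1}/\alpha$.*

*(b) If $\tau$ has phase 0, then $x^{\tau+k}=x^\tau+O(\alpha\xi_\tau)$ for $1\le k\le4$.*

*(c) We have $\|H^4\|\ge\alpha^{-2}/2500$, and $\xi_t\ge\frac12\xi_0\,\alpha^{-(t-4)/5}$ for all $t$.*

**Proof** We use induction over the cycles. Let $\tau$ have phase 0 and put $\xi=\xi_\tau$. Assume (a) at time $\tau$, together with:

- **(H1)** $g_w^\tau=-\eta\xi\alpha\zeta$ for some $\zeta\in[0,\frac18]$.
- **(H2)** If $\tau>0$, then pair $\tau-m$ is the only accepted pair in memory, $\|H^\tau\|\le2$, and $10H^\tau v=(\sigma,1,\sigma')$ with $1\le\sigma\le3$ and $|\sigma'|\le1$.

These hold at $\tau=0$, with $\zeta=0$.

For scalars, $\simeq$ denotes equality up to $O(\rho)$. For vectors, $p\simeq(A_1,A_2,\alpha A_3)$ means $p_u\simeq A_1$, $p_v\simeq A_2$ and $p_w/\alpha\simeq A_3$.

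*Step 1: pair $\tau$ is rejected.* By (a), $g^\tau=-\eta\xi(u+O(\rho))$, so $s^\tau=O(\alpha\xi)$.

If $\tau=0$, then $s_v^0=-10\alpha x_v^0$. If $\tau>0$, then (H2) gives

$$s_v^\tau=-\alpha\langle H^\tau v,g^\tau\rangle=\alpha\eta\xi\,(\sigma+O(\rho))/10.$$

In both cases,

$$0\le s_v^\tau\le\alpha\eta\xi/2.\tag{5}$$

Only the $v$-component of $g$ changes at time $\tau+1$, and $y^\tau=-\eta\xi(1+O(\rho))v$. Hence $\langle s^\tau,y^\tau\rangle\le0$, the pair is rejected, and $H^{\tau+1}=I$.

*Normalization.* For $k=0,1,2$, put $h_k=-g^{\tau+1+k}/(\eta\xi)$. We will write pair $\tau+1+k$ as a positive multiple of $(p_k,10q_k)$. Let $b_k,\gamma_k,V_k$ be the quantities of Section 2.2 for $(p_k,q_k)$.

A matrix $H^t$ built from these pairs equals $\hat H^t/10$, where $\hat H^t$ is built from the corresponding $(p_k,q_k)$. If $b_k\ge\|p_k\|^2/10$, the pair passes the test with threshold 1 and is therefore accepted.

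*Step 2: pair $\tau+1$.* We have $s^{\tau+1}=\alpha\eta\xi h_0$. Only the fast register changes at time $\tau+2$, so $y^{\tau+1}=10\lambda s_v^{\tau+1}v$. Here $\lambda=1$ in variant I, and $\lambda=1+s_v^\tau/s_v^{\tau+1}$ in variant II. By (5), $\lambda\in[1,2]$. Thus

$$p_0=h_0\simeq(1,1,\alpha\zeta),\qquad q_0=\lambda p_{0,v}v,\qquad b_0\simeq\lambda,\qquad\gamma_0=1/\lambda.$$

Since $\|p_0\|^2\simeq2$, the pair is accepted.

*Step 3: pair $\tau+2$.* We have $h_1=h_0+O(\alpha)v$, so (3) gives

$$p_1:=\lambda\hat H^{\tau+2}h_1\simeq(4,2,4\alpha\zeta).$$

The step is $s^{\tau+2}=\alpha\eta\xi p_1/(10\lambda)=O(\alpha\xi)$. The $w$-register is refreshed next. By (4) and (H1),

$$y^{\tau+2}=10s_v^{\tau+2}v-\eta\xi Uw\qquad\text{with }U\simeq\tfrac{11}{13}.$$

Setting $\omega=\lambda U\zeta\in[0,\frac14]$, we obtain

$$q_1=p_{1,v}v-\frac{\lambda U}{\alpha}w,\qquad b_1\simeq4(1-\omega),\qquad\gamma_1=\frac{\alpha^2b_1}{\lambda^2U^2}\big(1+O(\alpha^2)\big).$$

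Since $4(1-\omega)\ge3$ and $\|p_1\|^2\simeq20$, the pair is accepted.

*Step 4: pair $\tau+3$.* We compute $p_2:=\hat H^{\tau+3}h_2$, where $h_2=(1,1,U)+O(\rho)$. Both previous pairs are in memory because $m\ge2$. Let

$$\theta=\frac{\langle p_1,h_2\rangle}{b_1}\simeq\frac3{2(1-\omega)},\qquad h'=h_2-\theta q_1,\qquad B=\frac{2+\omega}{2(1-\omega)}\in[1,\tfrac32].$$

By (1),

$$p_2=r+\Big(\theta-\frac{\langle q_1,r\rangle}{b_1}\Big)p_1,\qquad\text{where}\quad r=\gamma_1V_0^\top V_0h'+\frac{\langle p_0,h'\rangle}{b_0}\,p_0.$$

We have $\langle p_0,h'\rangle\simeq2-\theta(2-\omega)\simeq-B$. Hence $V_0h'=(\theta\lambda U/\alpha)w+O(1)$. Also $V_0^\top w=w$, $\|V_0\|=O(1)$ and $b_1\theta\simeq6$. It follows that

$$r\simeq\Big(-\frac B\lambda,\ -\frac B\lambda,\ \alpha\Big(\frac6{\lambda U}-\frac{B\zeta}\lambda\Big)\Big),\qquad\langle q_1,r\rangle\simeq-6-\frac{(2-\omega)B}{\lambda}.$$

The coefficient of $p_1$ in $p_2$ is therefore $\simeq\frac{12+(2-\omega)B/\lambda}{4(1-\omega)}$, and

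$$p_{2,v}\simeq R:=\frac{12+\omega B/\lambda}{2(1-\omega)}\in[6,9],\qquad p_{2,u}\simeq2R+\frac B\lambda,\qquad p_{2,w}=O(\alpha).\tag{6}$$

In particular, $p_{2,u}/p_{2,v}\simeq2+B/(\lambda R)\in[2,\frac94]$.

The step is $s^{\tau+3}=\alpha\eta\xi p_2/10=O(\alpha\xi)$, which completes (b). Only the fast register changes next, so $q_2=p_{2,v}v$ and $\gamma_2=1$. Since $b_2/\|p_2\|^2\ge1/7$, the pair is accepted.

*Step 5: the large eigenvalue.* Let $\tau+4\le t\le\tau+m+2$, and suppose that the pairs $\tau+4,\dots,t-1$ were rejected. The accepted pairs in memory are $\tau+2$, $\tau+3$ and possibly $\tau+1$. Thus

$$\hat H^t=V_2^\top\Big(V_1^\top JV_1+\frac{p_1p_1^\top}{b_1}\Big)V_2+\frac{p_2p_2^\top}{b_2},$$

where $J=I$ or $J=V_0^\top V_0+p_0p_0^\top/b_0$. In both cases $\|J\|=O(1)$ and $w^\top Jw=1+O(\alpha)$. Furthermore,

$$V_1=\frac{\lambda U}{\alpha b_1}\,wp_1^\top+O(1),\qquad\|V_2\|=O(1),\qquad V_2^\top p_1=p_1-\frac{p_{1,v}}{p_{2,v}}\,p_2.$$

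The last vector has $v$-component zero and $w$-component $O(\alpha)$. By (6), its $u$-component is $\simeq-2B/(\lambda R)$. Consequently,

$$H^t=\frac{Muu^\top+O(\alpha)}{10\alpha^2},\qquad\sqrt M\simeq\frac{UB}{12+\omega B/\lambda}.\tag{7}$$

Here $B/(12+\omega B/\lambda)\ge4/49$ and $\frac{11}{13}\cdot\frac4{49}>\frac1{15}$. So $\frac1{225}\le M\le1$, which gives the bound on $\|H^4\|$.

*Step 6: the long steps.* We proceed by induction on $t$ in the range of Step 5. At time $t$, we have $g_u^t=-\eta\xi_t(1+O(\rho))$, and all iterates so far have norm at most $2\xi_t$. For $t=\tau+4$ this follows from (a) at time $\tau$ and (b). For later $t$ it follows from (a) at time $t$. In particular, $g^t=O(\xi_t)$.

By (7),

$$x^{t+1}=\frac{M\eta}{10\alpha}\,\xi_t\,(1+O(\rho))\,u+O(\xi_t).$$

Since $M\eta/10>11$, we get $\xi_{t+1}\ge10\xi_t/\alpha$. Both $x^{t+1}-\xi_{t+1}u$ and all earlier iterates are $O(\alpha\xi_{t+1})$. As $\alpha\le\rho^2$, this proves (a) at time $t+1$.

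Time $t+1$ is a peak, so

$$s^t=\xi_{t+1}(u+O(\alpha)),\qquad y^t=-\eta\xi_{t+1}(u+O(\alpha)).$$

Hence pair $t$ is rejected, and the induction on $t$ continues.

*Step 7: closing the cycle.* Let $\tau'=\tau+m+3$. The only accepted pair in memory is pair $\tau+3=\tau'-m$, and it passes the test with threshold 1. Lemma 7 gives $\|H^{\tau'}\|\le2$ and $10H^{\tau'}v=p_2/p_{2,v}$. Thus (H2) follows from (6).

The $w$-register holds $-\eta\xi(\frac{11}{13}+O(\rho))w$. There was at least one long step, so $\xi_{\tau'}\ge9\xi/\alpha$. This gives (H1) and completes the induction.

Finally, the four short steps of a cycle reduce $\xi_t$ by at most a factor of 2 in total. Each peak after time 0 multiplies $\xi_t$ by at least $10/\alpha$. Since $m\ge2$, at least $(t-4)/5$ of the times $1,\dots,t$ are peaks. This proves (c). ■

**Lemma 9** *Let $E\subset\mathbb R^d$, and consider a client with gradient $Ax$. Suppose that the entries of $Au$ at coordinates $j_0,\dots,j_4$ have strictly decreasing positive magnitudes, all larger than the remaining ones.*

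*Let the client run EF21 with Top-1 at the points $x^t+x^\perp$, where $x^t$ is the run of Lemma 8 and $x^\perp$ is a fixed vector with $\|x^\perp\|\le\rho\xi_0$. If $\rho$ is sufficiently small, the client sends coordinate $j_0$ at peaks and coordinate $j_k$ at phase $k\in\{1,2,3,4\}$.*

**Proof** Every entry of the client's state is zero or a partial derivative at an earlier point. At a peak $t$, Lemma 8(a) therefore shows that the residual is $\xi_t(Au+O(\rho))$. So $j_0$ is selected.

Let $\tau$ have phase 0 and let $1\le k\le4$. By Lemma 8(b), the residual at time $\tau+k$ is $O(\rho\xi_\tau)$ on the coordinates $j_0,\dots,j_{k-1}$, which were sent at times $\tau,\dots,\tau+k-1$. On all other coordinates it equals $\xi_\tau(Au+O(\rho))$. So $j_k$ is selected. ■

### C.2. Divergence for memory at least two

**Proof of Theorem 3** Put $v=e_5$ and $w=e_7$. The fixed space of $S$ is $E=\operatorname{span}\{u,v,w\}$, and $\Pi=\frac14\sum_{i=0}^3S^i$ is the orthogonal projection onto $E$.

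The clients are convex because they are sums of squares of linear forms. By Jensen's inequality, $f\ge2000Q$, where

$$Q(x)=\langle\Pi c,x\rangle^2+\|x-\langle u,x\rangle u\|^2,\qquad\Pi c=\tfrac12u-13v-11w.$$

Since $\frac12\langle u,x\rangle=\langle\Pi c,x\rangle+13x_5+11x_7$, Cauchy–Schwarz gives $\langle u,x\rangle^2\le4\cdot291\,Q(x)$. Hence $\|x\|^2\le1165\,Q(x)\le f(x)$, and $\nabla^2f\succeq2I$.

(a) Consider variant I with $x^0=u$ and

$$\ell_u=\tfrac25\partial_1f_1,\qquad\ell_v=\tfrac45\partial_5f_1,\qquad\ell_w=\tfrac45\partial_7f_1.$$

These forms satisfy (4) because $\nabla f_1(u)=2500c$. Fix $\rho$ small enough for Lemmas 8 and 9, and put $\alpha_0=\rho^2$.

Along the scripted run, Lemma 9 applies to client $i\le4$ with $(j_0,\dots,j_4)=(i,5,6,7,8)$. On $E$ we have $\nabla f_i=S^{i-1}\nabla f_1$, and therefore $g_i^t=S^{i-1}g_1^t$. These four clients contribute $\frac45\Pi g_1^t$ to $g^t$, which is the sum of the registers $u$, $v$ and $w$. Client 5 contributes $10x_5^tv$, which is the fast register.

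By induction on $t$, the actual run equals the scripted run. The claim follows from Lemma 8(c) and $\|\nabla f(x)\|\ge2\|x\|$.

(b) The vector $H^tg^t$ lies in the span of $g^t$ and the stored pairs, so a half of $(x,x')$ that starts at zero stays at zero. For $\alpha\le\alpha_0$, apply (a) from $(u,0)$.

For $\alpha>\alpha_0$, start from $(0,u)$ and put $\eta'=\eta/\alpha_0$, so that $\alpha\eta'>1$. We claim that, in the second half,

$$x^t=(1+\alpha\eta')^tu,\qquad g^t=-\eta'x^t,\qquad H^t=I,$$

and that client $i\le4$ has sent only coordinate $i$.

This holds at $t=0$. If it holds at time $t$, then $x^{t+1}=(1+\alpha\eta')x^t$. Up to a common factor, the residual of client $i$ has magnitude $26\alpha\eta'$ at coordinate $i$ and at most $13(1+\alpha\eta')$ elsewhere. So coordinate $i$ is sent again. Then $y^t=-\eta's^t$, the pair is rejected, and the claim follows. ■

**Proof of Theorem 4** (a) Use the coordinates $(x_u,x_v,x_w,z,z')\in\mathbb R^3\times\mathbb R^5\times\mathbb R^4$. One client is $35x_v^2$. The other six are 7000 times the following functions, each taken with both signs:

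$$-\tfrac{13}2x_u^2+\|z\|^2\pm x_u\textstyle\sum_{j=1}^4(5-j)z_j',$$

$$-13x_ux_v-11x_ux_w\pm x_u(14z_1+12z_2+10z_3),$$

$$20(x_u^2+x_v^2+x_w^2)+\|z'\|^2\pm x_u\textstyle\sum_{j=1}^5(46-j)z_j.$$

The $\pm$ terms cancel in the average, which is strongly convex because $\frac{27}2>\frac{13^2+11^2}{80}$.

Start from any point of the open set

$$\{x:\ \|x-x_uu\|<\rho x_u,\ x_v<0\},$$

and let $x^\perp$ be its $(z,z')$-part. Consider variant I, started at its first three coordinates, with $\ell_u=\ell_v=-\eta x_u$ and $\ell_w=-\frac{11}{13}\eta x_u$.

Lemma 9 applies to the three types of client with the coordinate lists

$$(x_u,z_1',z_2',z_3',z_4'),\qquad(z_1,x_v,z_2,x_w,z_3),\qquad(z_1,\dots,z_5).$$

All transmitted $z$- and $z'$-entries cancel between the two signs. The remaining entries average to the registers $u$, $v$ and $w$, and the client $35x_v^2$ supplies the fast register.

By induction, $x^\perp$ never changes and the first three coordinates follow the scripted run. Lemma 8(c) applies with $\alpha_1=\rho^2$.

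(b) Define $f_1,\dots,f_5$ by (2) on $\mathbb R^{15}$, with $S$ fixing the additional coordinates and with

$$c=(-26,9,9,9,-52,0,-44,0,\dots,0).$$

The first four functions are positive definite, since $\langle c,u\rangle\ne0$. On $E=\operatorname{span}\{u,e_5,e_7\}$, all gradients are supported on the six *active* coordinates $1,2,3,4,5,7$. The forms

$$\ell_u=\tfrac25\partial_1f_1,\qquad\ell_v=\tfrac15\partial_5f_1,\qquad\ell_w=\tfrac15\partial_7f_1$$

satisfy (4). Let $\rho$ be given by Lemma 8 and put $\pi_0=30^{-6}$. Choose $\alpha_2\in(0,\rho^2]$ with $\pi_0\alpha_2^{-2/5}\ge2$, and put $\kappa=1/(\pi_0\alpha_2)$.

The clients are $f_i(x)+\kappa f_i(x')$ on $\mathbb R^{30}$. The blocks of the partition have size six. So any prescribed assignment of six coordinates to clients has probability at least $\pi_0$ in each round.

For $\alpha\le\alpha_2$, start from $(u,0)$ and prescribe the following assignments.

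- At peaks, coordinate $i$ goes to client $i$, for $i\le4$.
- At phase 1, coordinate 5 goes to client 1.
- At phase 3, coordinate 7 goes to client 1.
- In every round, all other active coordinates go to client 5.

Each client then has at most one nonzero residual entry in its block, and it sends that entry. The result is variant II of the scripted run. By Lemma 8(c),

$$\mathbb E\|x^t\|^2\ge\tfrac14\pi_0^{t+1}\alpha^{-2(t-4)/5}\to\infty.$$

For $\alpha>\alpha_2$, start from $(0,u)$ and prescribe the peak assignment in the second half in every round. As in the proof of Theorem 3(b), all pairs are rejected and $\|x^t\|=(1+\alpha\kappa\eta)^t\ge\pi_0^{-t}$. Hence $\mathbb E\|x^t\|^2\ge\pi_0^{1-t}\to\infty$.

In both cases, strong convexity transfers the bound to the gradient. ■

### C.3. Convergence for memory one

The hypotheses of Theorem 5 are in force in Lemmas 10–12. Let $\mathbb E_t$ denote expectation conditional on the run up to and including the states $g_i^t$. These determine $s^t$. Put

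$$a_t=-\langle g^t,s^t\rangle=\alpha\langle g^t,H^tg^t\rangle\ge0,\qquad D_t=\frac{a_t}2+\frac{\|y^t\|^2}{2\Lambda}+\frac{\delta G^t}{8\Lambda}.$$

**Lemma 10** *For every $t$, $\mathbb E_t[\Psi^{t+1}+D_t]\le\Psi^t$.*

**Proof** Both compressors retain, in expectation, at least a fraction $\delta$ of the squared norm. For P&P, a block contains a fraction $1/n$ in expectation, and Top-K keeps at least a fraction $Kn/d$ of it.

Let $Q_t=\frac1n\sum_i\|\nabla f_i(x^{t+1})-g_i^t\|^2$. Then

$$Q_t\le\big(\sqrt{G^t}+\Lambda\|s^t\|\big)^2,\qquad\mathbb E_tG^{t+1}\le(1-\delta)Q_t,\qquad G^{t+1}+\|y^t\|^2\le Q_t.$$

The last inequality uses Jensen's inequality and the orthogonality of the sent and unsent parts of each residual.

Average the last two inequalities, and apply Young's inequality with parameter $\delta/4$ to the first. This gives

$$\mathbb E_t\big[G^{t+1}+\tfrac12\|y^t\|^2\big]\le(1-\tfrac\delta2)Q_t\le(1-\tfrac\delta4)G^t+(\tfrac4\delta-1)\Lambda^2\|s^t\|^2.\tag{8}$$

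Smoothness, the bound $\|\nabla f(x^t)-g^t\|^2\le G^t$ and Young's inequality give

$$f(x^{t+1})\le f(x^t)-a_t+\tfrac\delta{8\Lambda}G^t+(\tfrac2\delta+\tfrac12)\Lambda\|s^t\|^2.$$

Add $1/\Lambda$ times (8). The total coefficient of $\|s^t\|^2$ is at most $6\Lambda/\delta$.

By Lemma 7, $H^t\preceq(2/\epsilon)I$, so $\|s^t\|^2\le2\alpha a_t/\epsilon$. The stepsize condition then gives $6\Lambda\|s^t\|^2/\delta\le a_t/2$, which proves the claim. ■

It remains to exclude a stall caused by a very small $H^t$. We first show that old compression errors disappear.

**Lemma 11** *Fix $t$ and let $P_k=\sum_{l=t}^{k-1}\|s^l\|$. With conditional probability at least $\frac12$,*

$$\|y^k\|\le\sqrt d\,\Lambda P_{k+1}\qquad\text{for all }k\ge t+N.\tag{9}$$

**Proof** Call coordinate $j$ of client $i$ *stale* at time $k\ge t$ if $|\partial_jf_i(x^k)-g_{i,j}^k|>L_iP_k$. Let $Z$ be the set of coordinates at which the residual $\nabla f_i(x^{k+1})-g_i^k$ exceeds $L_iP_{k+1}$ in magnitude.

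By smoothness, every element of $Z$ is stale at time $k$. The stale coordinates at time $k+1$ are exactly the unselected elements of $Z$.

Top-K selects $\min\{K,|Z|\}\ge\delta|Z|$ elements of $Z$. P&P Top-K selects at least a fraction $Kn/d$ of those in the client's block, and hence at least $\delta|Z|$ in expectation.

The expected total number of stale coordinates at time $t+N$ is therefore at most $nd(1-\delta)^N\le\frac12$. With probability at least $\frac12$ there are none, and then none appear later. In that case, for $k\ge t+N$, every residual entry of client $i$ has magnitude at most $L_iP_{k+1}$. This gives (9). ■

**Lemma 12** *On the event (9),*

$$\sum_{k=t}^{t+W}\Big(\frac{a_k}2+\frac{\|y^k\|^2}{2\Lambda}\Big)\ge\frac{W\alpha^2}{1024\Lambda}\|g^t\|^2.$$

**Proof** Let $r=\|g^t\|$. We may assume that $r>0$ and that

$$\sum_{k=t}^{t+W-1}\|y^k\|^2\le\frac{W\alpha^2r^2}{512},\tag{10}$$

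since otherwise the claim is immediate. Because $W\alpha\le1\le\Lambda$, it suffices to find $k\in[t,t+W]$ with $a_k\ge\alpha r^2/4$.

By (10) and Cauchy–Schwarz, $\sum_{k=t}^{t+W-1}\|y^k\|\le r/2$. Hence

$$\|g^{k+1}\|\ge r/2\ge\|y^k\|\qquad(t\le k<t+W).$$

If one of these pairs $k$ is rejected, then $a_{k+1}=\alpha\|g^{k+1}\|^2\ge\alpha r^2/4$, and we are done.

So suppose that all of them are accepted. Put $z_k=8\|y^k\|/(\alpha r)>0$. By (10), $\sum_kz_k^2\le W/8$.

Let $b=\langle s^k,y^k\rangle$. Since $\langle g^{k+1},s^k\rangle=b-a_k$, Lemma 7 gives

$$a_{k+1}\ge\frac{\alpha b\,\|g^{k+1}\|^2}{2\|y^k\|^2}\qquad\text{and}\qquad a_{k+1}\ge\frac{\alpha(a_k-b)^2}{b}.$$

If $b\ge a_k/2$, use the first bound and $\|g^{k+1}\|\ge\|y^k\|$. Otherwise, use the geometric mean of the two bounds. In both cases $a_{k+1}\ge\alpha a_k\|g^{k+1}\|/(4\|y^k\|)$. We can also insert $b\ge\epsilon\|s^k\|^2$ in the first bound. This yields

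$$a_{k+1}\ge\frac{a_k}{z_k},\qquad a_{k+1}\ge\frac{8\epsilon\|s^k\|^2}{\alpha z_k^2}.\tag{11}$$

Choose $j\in[t,t+N+1]$ that maximizes $\|s^j\|$. By (11),

$$a_{t+W}\ge\frac{8\epsilon\|s^j\|^2}{\alpha}\cdot\frac1{z_j}\cdot\frac1{z_j}\prod_{k=j+1}^{t+W-1}\frac1{z_k}.$$

There are at least $W-N$ factors of the form $1/z_k$. Two of them have an index in $\{t+N,t+N+1\}$; if $j\ge t+N$, take the two copies of $1/z_j$. By (9), each of these two factors is at least

$$\frac{\alpha r}{8\sqrt d\,\Lambda(N+2)\|s^j\|}.$$

At least $W-N-2\ge3W/4$ factors remain, and no index occurs more than twice. Since $1/z\ge e^{(1-z^2)/2}$ for $z>0$, their product is at least $e^{3W/8-W/8}=e^{W/4}$. Therefore

$$a_{t+W}\ge\frac{\epsilon\,\alpha r^2\,e^{W/4}}{8d\Lambda^2(N+2)^2}\ge\frac{\alpha r^2}4,$$

by the definition of $W$ and the inequality $e^{N+2}\ge(N+2)^2$. ■

**Proof of Theorem 5** Put $\nu=W\alpha^2/(2048\Lambda)$. Lemmas 11 and 12, together with $W\alpha^2\le\alpha\le\delta$, give

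$$\mathbb E_t\sum_{k=t}^{t+W}D_k\ \ge\ \nu\|g^t\|^2+\frac{\delta G^t}{8\Lambda}\ \ge\ \nu\big(\|g^t\|^2+2G^t\big).\tag{12}$$

By Lemma 10, $\sum_{k\ge0}\mathbb E[D_k]\le\mathbb E[\Psi^0]$. Each $D_k$ occurs in at most $W+1$ of the sums (12), and $W\ge12$. Using $\|\nabla f(x^t)\|^2\le2\|g^t\|^2+2G^t$, we obtain

$$\sum_{t\ge0}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2(W+1)}{\nu}\,\mathbb E[\Psi^0]\le\frac{5000\Lambda}{\alpha^2}\,\mathbb E[\Psi^0].$$

Under Assumption 2, $\mu\Psi^t\le\|g^t\|^2+2G^t$. Lemma 10 and (12) then give

$$\mathbb E[\Psi^{t+W+1}]\le(1-\mu\nu)\,\mathbb E[\Psi^t].$$

Since $\mathbb E[\Psi^t]$ is nonincreasing and $\mu\nu\le1/2048$,

$$\mathbb E[\Psi^T]\le e^{-\mu\nu\lfloor T/(W+1)\rfloor}\,\mathbb E[\Psi^0]\le2e^{-\mu\alpha^2T/(2500\Lambda)}\,\mathbb E[\Psi^0].\qquad■$$

**Proof of Proposition 6** Let $\mathcal C(z)$ equal $z/2$ for $z<\frac52$, $z$ for $\frac52\le z\le\frac72$, and $z/4$ for $z>\frac72$. Then $|\mathcal C(z)-z|\le\frac34|z|$.

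We have $g_1^0=1$ and $g_2^0=-1-\vartheta/2$, so $s^0=\alpha\vartheta/4>0$. We show by induction that, for each fixed $t$, $s^t\to0$ as $\vartheta\downarrow0$.

Suppose that this holds for $s^0,\dots,s^t$. For $1\le k\le t+1$, the client recursions give $g_1^k\to4$ and $g_2^k\to-2+2^{-k}$. Hence $g^k\to1+2^{-k-1}$.

If $t=0$, then $s^0>0$ and $y^0\to\frac54$. If $t\ge1$, then $s^t=-\alpha H^tg^t<0$ and $y^t\to-2^{-t-2}$. In both cases, pair $t$ is accepted for small $\vartheta$.

In dimension one, (1) gives $H^{t+1}=s^t/y^t$ for every memory. So $H^{t+1}\to0$ and $s^{t+1}\to0$, which completes the induction.

Thus $f'(x^t)=x^t+1-\vartheta/2\to1$ for all $t\le T$, and a sufficiently small $\vartheta$ proves the claim. ■
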